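\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathsf{C}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\Rlist}{R_{\mathrm{list}}}
\newcommand{\Rlin}{R_{\mathrm{lin}}}
\newcommand{\Ropt}{R_{\mathrm{opt}}}

\begin{document}
\title{The List-Decoding Capacity of Locally Repairable Codes with Linear Recovery and Large Fixed Locality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The largest asymptotic rate at which locally repairable codes (LRCs) over a fixed finite field can be list decoded from a given fraction of worst-case errors is determined, provided that the recovery functions are linear and that the locality is fixed and exceeds a threshold depending only on the field. The repair groups may intersect arbitrarily. The answer is the Gilbert--Varshamov-type rate of a product of parity codes, and it is attained only when almost all coordinates lie in disjoint repair groups of full size. For binary codes and error fractions up to $1/4$, any locality of at least $13$ suffices. For arbitrary recovery functions and every locality, the rate lost to locality is determined up to a factor that depends only on the field and on the error fraction.
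\end{abstract}

\section{Introduction}

Let $F$ be the field with $q$ elements, and write $\theta=(q-1)/q$ and $[N]=\{1,\ldots,N\}$. The Hamming weight of a word $v$ is $|v|$, its restriction to a set $I$ of coordinates is $(v)_I$, and $H_q$ is the $q$-ary entropy function. The rate of a code $\C\subseteq F^N$ is $(\log_q|\C|)/N$. The rate of a sequence of codes of increasing lengths is the upper limit of their rates.

A code $\C\subseteq F^N$ is an \emph{LRC with locality $n-1$}~\cite{GHSY} if each $j\in[N]$ belongs to a \emph{repair group} of at most $n$ coordinates such that entry $j$ of a codeword is a function of its other entries in that group. Following Roth~\cite{Roth}, we call $\C$ \emph{linearly recoverable} if these functions are linear, and \emph{all-disjoint} if the groups partition $[N]$. Every linear LRC is linearly recoverable.

Fix $\omega\in(0,\theta)$ and put
\[
\rho=1-\omega/\theta .
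\]
Let $\B(y)\subseteq F^N$ be the Hamming ball of radius $\omega N$ around $y$. A code sequence is \emph{$\omega$-list-decodable} if $\max_y|\C\cap\B(y)|=q^{o(N)}$ along the sequence. With no locality constraint, the supremum of the rates of such sequences is $1-H_q(\omega)$. We denote by $\Rlist(\omega,n)$ the supremum over LRCs with locality $n-1$, and by $\Rlin(\omega,n)$ the supremum over those that are linearly recoverable. They will be compared with
\begin{equation}\label{eq:R0}
R_0(\omega,n)=1-\inf_{z\in(0,1]}\Bigl\{-\omega\log_q z+\frac1n\log_q\bigl((1+(q-1)z)^n+(q-1)(1-z)^n\bigr)\Bigr\},
\end{equation}
which is the Gilbert--Varshamov-type bound of~\cite{CM} and~\cite{TBF} for LRCs of relative minimum distance $\omega$.

The closest earlier work is~\cite{Roth}. It embeds an all-disjoint linearly recoverable LRC in a linear \emph{ambient space}, and shows that a ball of radius $\omega N$ captures at least a fraction $q^{-NR_0(\omega,n)-o(N)}$ of that space. The consequences drawn there concern the minimum distance, but the same estimate shows that $R_0(\omega,n)$ is the list-decoding capacity of this class of codes. Intersecting groups are handled in~\cite{Roth}, as in~\cite{WZL}, by shortening. The resulting exponent is never below $(n-1)/(n+1)$, whatever the radius.

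For general LRCs, Cadambe and Mazumdar~\cite[Sec.~VII-B]{CM} proved that
\begin{equation}\label{eq:CM}
\Rlist(\omega,n)\le\min_{0\le s\le\rho}\Bigl\{s\cdot\frac{n-1}{n}+(1-s)\Bigl(1-H_q\Bigl(\frac{\omega}{1-s}\Bigr)\Bigr)\Bigr\}.
\end{equation}
This reduces to $1-H_q(\omega)$ as soon as $(1-\omega)^n\le1/q$. For random errors, Mazumdar~\cite{Maz} showed that locality lowers the capacity of the binary symmetric channel with crossover probability $\omega$ by an amount between $(1-H_2(\omega))^n/n$ and $\rho^{2n}/n$. List decoders for specific LRCs are studied in~\cite{HPW}, and further distance bounds appear in~\cite{ABHMT} and~\cite{LWX}.

Our main result makes no assumption on how the repair groups intersect.

\begin{theorem}\label{thm:main}
For every $q$ there is an integer $n_0(q)$ such that the following hold for every fixed $n\ge n_0(q)$ and every $\omega\in(0,\theta)$.
\begin{itemize}
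\item[(i)] Every linearly recoverable LRC of length $N$, rate $R$, and locality $n-1$ has at least $q^{N(R-R_0(\omega,n))-o(N)}$ codewords in some ball of radius $\omega N$, and
\[
\Rlin(\omega,n)=R_0(\omega,n).
\]
\item[(ii)] If the rates in an $\omega$-list-decodable sequence of such codes converge to $R_0(\omega,n)$, then all but $o(N)$ coordinates are covered by pairwise disjoint repair groups of size $n$.
\end{itemize}
\end{theorem}

The threshold $n_0(q)$ produced by the proof is very large, because it must serve radii arbitrarily close to $\theta$. Moderate localities suffice away from that point. Define
\begin{equation}\label{eq:xi0}
\xi_0=\xi_0(\omega)=\Bigl(\sqrt{\theta(1-\omega)}-\sqrt{(1-\theta)\omega}\Bigr)^2 .
\end{equation}

\begin{theorem}\label{thm:explicit}
Conclusions (i) and (ii) of Theorem~\ref{thm:main} hold in each of the following cases:
\begin{itemize}
\item[(a)] $n\cdot\bigl(H_q(\omega)+H_q(\xi_0)-1\bigr)\ge2$, where the second factor is positive for all $\omega\in(0,\theta)$;
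\item[(b)] $n\ge15q$ and $\omega\le(\theta/e)^2$;
\item[(c)] $q=2$, $n\ge14$, and $\omega\le1/4$.
\end{itemize}
\end{theorem}

Table~\ref{tab} lists some values. For these parameters, the exponent of~\cite{Roth} for intersecting groups is at least $15/17\approx0.882$.

\begin{table}[hbt]
\caption{List-decoding rates for $q=2$ and $n=16$.}\label{tab}
\[
\begin{array}{cccc}
\hline\hline
\omega & 1-H_2(\omega) & \text{Bound (\ref{eq:CM})} & \Rlin(\omega,16)\\
\hline
0.01 & 0.919 & 0.893 & 0.878\\
0.03 & 0.806 & 0.803 & 0.783\\
0.05 & 0.714 & 0.714 & 0.702\\
0.10 & 0.531 & 0.531 & 0.529\\
\hline\hline
\end{array}
\]
\end{table}

These theorems remove the disjointness assumption from two distance bounds of~\cite{Roth}. Let $\Ropt(\delta,\omega)$ be the supremum of the rates of constant-weight code sequences with relative minimum distance at least $\delta$ and relative weight $\omega$. It is shown in~\cite{Roth} that for $\omega\le\theta$ this value does not change if all smaller weights are allowed too. Applying this to the codewords in the ball of Theorem~\ref{thm:main}(i) gives the first inequality below, and letting $\omega$ increase to $\delta/2$ gives the second.

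\begin{corollary}
Let $R$ be the rate of a sequence of linearly recoverable LRCs with locality $n-1$ and relative minimum distance at least $\delta\in(0,\theta)$. Then $R\le R_0(\omega,n)+\Ropt(\delta,\omega)$ for each pair $(\omega,n)$ covered by Theorem~\ref{thm:main} or~\ref{thm:explicit}. In particular, $R\le R_0(\delta/2,n)$ if $n\ge n_0(q)$, or if $q=2$ and $n\ge14$.
\end{corollary}

Our last result is not exact, but it needs neither linear recovery nor a large locality.

\begin{theorem}\label{thm:general}
For all $q$, all $n\ge2$, and all $\omega\in(0,\theta)$,
\[
\frac{\rho}{4q}\cdot\frac{\rho^n}{n}\;\le\;1-H_q(\omega)-\Rlist(\omega,n)\;\le\;\frac{q-1}{\ln q}\cdot\frac{\rho^n}{n}.
\]
\end{theorem}

\begin{remark}
For fixed $q$ and $\omega$, the least locality that allows rates within $\varepsilon$ of $1-H_q(\omega)$ is therefore
\[
\frac{\ln(1/\varepsilon)-\ln\ln(1/\varepsilon)}{\ln(1/\rho)}+O(1).
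\]
By~\cite{Maz}, asymptotically half of this is enough on the binary symmetric channel. So the usual equality between the list-decoding and Shannon capacities fails for binary LRCs of large fixed locality. We do not know whether $\Rlin=R_0$ for all $n$, or whether $\Rlist=\Rlin$.\qed
\end{remark}

It is easy to see that intersections can only increase the normalized weight enumerator of the ambient space on $(0,1]$. That controls only the concave envelope of the logarithm of the weight distribution, whereas we need a count at one prescribed radius. We therefore estimate the MacWilliams identity directly, in the manner of work on binomial weight distributions~\cite{Sid},~\cite{KrL}. Near $\omega=\theta$ this is not enough. There we impose some of the parity checks only softly, through a polynomial of low degree, and control that polynomial by an entropy argument.

Section~\ref{sec:tools} collects the tools. Sections~\ref{sec:explicit}, \ref{sec:main}, and~\ref{sec:general} prove Theorems~\ref{thm:explicit}, \ref{thm:main}, and~\ref{thm:general}, respectively. Two computations are deferred to the Appendix.

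\section{Counting tools}\label{sec:tools}

The parameters $q$, $n$, $\omega$ are fixed. All $o(\cdot)$ terms refer to growing length and are uniform over codes. Put $h=H_q\cdot\ln q$ and $V_N(k)=\binom Nk(q-1)^k$, so that $V_N(k)=e^{Nh(k/N)+o(N)}$. We write $D$ for divergence in nats. For Bernoulli parameters, $D(x\|\theta)=\ln q-h(x)$ and
\begin{equation}\label{eq:D}
2(x-y)^2\le D(x\|y)\le\frac{(x-y)^2}{y(1-y)} .
\end{equation}
Substituting $t=(1-z)/(1+(q-1)z)$ in~(\ref{eq:R0}) gives $R_0(\omega,n)=1-(h(\omega)+g)/\ln q$, where
\begin{equation}\label{eq:g}
g=\min_{t\in[0,1)}\Bigl\{D\bigl(\omega\|\theta(1-t)\bigr)+\frac1n\ln\bigl(1+(q-1)t^n\bigr)\Bigr\}\le\hat g:=\frac{(q-1)\rho^n}{n}.
\end{equation}
The inequality follows by taking $t=\rho$.

\subsection{Balls and spheres}

Achievability follows by running the Zyablov--Pinsker argument~\cite{ZP} inside a product of parity codes.

\begin{lemma}\label{lem:achieve}
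$\Rlist(\omega,n)\ge\Rlin(\omega,n)\ge R_0(\omega,n)$ for all $n\ge2$.
\end{lemma}

\begin{proof}
Let $\A$ be a product of $N/n$ parity codes of length $n$. On $(0,1]$, the weight enumerator of each coset of the parity code is at most $((1+(q-1)z)^n+(q-1)(1-z)^n)/q$. The Chernoff bound then gives $|\A\cap\B(y)|\le|\A|q^{-NR_0}$ for every $y$, where $R_0=R_0(\omega,n)$.

Let $\C$ be a uniformly random subspace of $\A$ of dimension $\lfloor N(R_0-\varepsilon)\rfloor$. It contains $s$ given linearly independent words with probability at most $(|\C|/|\A|)^s$. So some ball contains $s$ independent codewords with probability at most $q^{N-\varepsilon sN}$, which is below $1$ for $s>1/\varepsilon$. Hence some $\C$ has list size at most $q^{1/\varepsilon}$.
\end{proof}

For the converses, define the \emph{excess} $\gamma(\C)$ of a code $\C\subseteq F^N$ by
\begin{equation}\label{eq:gamma}
\max_y\frac{|\C\cap\B(y)|}{|\C|}=q^{-N}e^{N(h(\omega)+\gamma(\C))}.
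\end{equation}
The first claim of Theorem~\ref{thm:main}(i) says that $\gamma(\C)\ge g-o(1)$. If $\C$ lies in a linear code $\A$, then the average of $|\C\cap\B(y+a)|/|\C|$ over $a\in\A$ equals $|\A\cap\B(y)|/|\A|$. This is the Bassalygo--Elias argument, and it gives
\begin{equation}\label{eq:BE}
\gamma(\A)\le\gamma(\C).
\end{equation}

The \emph{bias} of a word of length $N$ and weight $u$ is $1-u/(\theta N)$. A random symbol has bias $b\in[-1/(q-1),1]$ if it is nonzero with probability $\theta(1-b)$ and its nonzero values are equally likely. Nonzero scalars preserve this distribution, and biases multiply when independent symbols are added.

\begin{lemma}\label{lem:density}
Let $I,P\subseteq[N]$ be disjoint, with $P$ possibly empty, and let $y\in F^N$. Let $S$ consist of all $v\in F^N$ for which $(v-y)_I$ and $(v-y)_P$ have prescribed weights, whose biases lie in $[-\rho/(q-1),\rho]$. Then every code $\A\subseteq F^N$ satisfies
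\[
|\A\cap S|\le|\A|\,|S|\,q^{-N}e^{N\gamma(\A)+o(N)} .
\]
\end{lemma}

\begin{proof}
Let $b_I,b_P$ be the two biases. Take independent random words $E,Y$ with independent symbols. Those of $E$ have bias $\rho$; those of $Y$ have bias $b_I/\rho$ on $I$, $b_P/\rho$ on $P$, and $0$ elsewhere. The expected weights of $Y+E$ on $I$ and $P$ are the prescribed ones. Hence $y+Y+E$ equals any given $v\in S$ with probability at least $1/((N+1)^2|S|)$.

Conditioned on this event, the symbols of $E$ are independent. The conditional mean of $|E|$ is an affine function of the two weights, evaluated at their means, so it equals $\omega N$. By Chebyshev's inequality, $|E|$ is within $\sqrt N$ of $\omega N$ with conditional probability at least $3/4$. Therefore,
\[
\frac{3|\A\cap S|}{4(N+1)^2|S|}\le\Pr\bigl\{y+Y+E\in\A,\ \bigl||E|-\omega N\bigr|\le\sqrt N\bigr\}.
\]
Each value of $E$ in this range has probability $e^{-Nh(\omega)+o(N)}$, and a ball of radius $\omega N+\sqrt N$ is covered by $e^{o(N)}$ balls of radius $\omega N$. Now condition on $Y$ and use~(\ref{eq:gamma}).
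\end{proof}

\subsection{Krawtchouk polynomials}

The Krawtchouk polynomials of length $N$ are defined by $\sum_jK_j(u)z^j=(1+(q-1)z)^{N-u}(1-z)^u$; see~\cite[Ch.~5]{MS}. Let $w$ be the smallest even integer that is at least $\omega N$, and put
\[
\kappa_N(k)=K_w(k)/V_N(w)=K_k(w)/V_N(k).
\]
If $\chi$ is a nontrivial additive character of $F$, then $\kappa_N(|v|)$ is the average of $\chi(v\cdot y)$ over all words $y$ of weight $w$. The size of $\kappa_N$ is governed by
\[
f(t)=\frac{(q-1)\,t\,(\rho-t)}{(1-t)(1+(q-1)t)},\qquad 0\le t\le\rho .
\]
The next two lemmas are proved in the Appendix. Estimates such as Lemma~\ref{lem:kraw}(i) go back to~\cite{KaL}.

\begin{lemma}\label{lem:Phi}
The function $f$ increases from $0$ to $\xi_0$ and then decreases to $0$, and $0<\theta-\xi_0\le\sqrt\omega$. For $\xi\in[0,\xi_0]$, let $\tau(\xi)$ be the larger solution of $f(t)=\xi$, and put $\Phi(\xi)=\int_0^\xi\ln\tau(y)\,dy$.
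\begin{itemize}
\item[(i)] $\Phi$ is decreasing and concave, and $\Phi(\xi_0)=\frac12(\ln q-h(\omega)-h(\xi_0))<0$.
\item[(ii)] For $n\ge3$, the function $h(\xi)/n+\Phi(\xi)$ attains its maximum $G$ at a point $\xi_*\in(0,\xi_0)$. Moreover, $\xi_*\le(q-1)\rho^n$, $G>0$, and $G\ge g$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:kraw}
The following hold.
\begin{itemize}
\item[(i)] $\kappa_N(k)\ge e^{N\Phi(\xi)-o(N)}$ for $k\le\xi N$, uniformly for $\xi$ in a compact subset of $[0,\xi_0)$.
\item[(ii)] $|\kappa_N(k)|\le e^{ND(\omega\|\theta)/2+o(N)}\,V_N(k)^{-1/2}$ for all $k$.
\item[(iii)] $\kappa_N(k)\ge-e^{N\Phi(\xi_0)+o(N)}$ for all $k$.
\end{itemize}
\end{lemma}

\section{Proof of Theorem~\ref{thm:explicit}}\label{sec:explicit}

In this section and the next, $n\ge3$ and $\C\subseteq F^N$ is a linearly recoverable LRC with locality $n-1$. A \emph{check} is a nonzero word of weight at most $n$ that is orthogonal to $\C$. Every coordinate lies in the support of a check, and that support is a repair group for each of its elements.

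Call the pair $(\omega,n)$ \emph{tight} if there is $c>0$ such that every such $\C$ has some number $\ell$ of checks whose supports cover $[N]$ and for which
\begin{equation}\label{eq:tight}
\gamma(\C)\ge g+c\cdot\min\{n\ell/N-1,\,1\}-o(1).
\end{equation}

\begin{lemma}\label{lem:tight}
Both conclusions of Theorem~\ref{thm:main} hold for tight pairs.
\end{lemma}

\begin{proof}
Since $n\ell\ge N$, part (i) follows from~(\ref{eq:gamma}) and Lemma~\ref{lem:achieve}. In part (ii) we have $\gamma(\C)\le g+o(1)$, so $n\ell=N+o(N)$. The $\ell$ supports have size at most $n$ and cover $[N]$. Hence only $o(N)$ of them are smaller than $n$ or meet another one.
\end{proof}

For a set $W\subseteq F^N$, let $\nu(W)=\sum_{v\in W}\max\{0,-\kappa_N(|v|)\}$.

\begin{lemma}\label{lem:head}
Fix $\varepsilon>0$. If $W$ is spanned by $\ell\ge N/n$ linearly independent checks and $\nu(W)\le e^{N(G-\varepsilon)}$, then
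\[
\gamma(\C)\ge g+(\xi_*/n)\ln(n\ell/N)-o(1).
\]
\end{lemma}

\begin{proof}
Let $\A=W^\perp\supseteq\C$, and let $S$ be the set of words of weight $w$. Orthogonality of characters, Lemma~\ref{lem:density}, and~(\ref{eq:BE}) give
\[
\sum_{v\in W}\kappa_N(|v|)=q^\ell\,\frac{|\A\cap S|}{|S|}\le e^{N\gamma(\C)+o(N)} .
\]
Put $j=\lfloor\xi_*N/n\rfloor$ and $\ell_0=\lceil N/n\rceil$. There are $V_\ell(j)\ge(\ell/\ell_0)^jV_{\ell_0}(j)$ combinations of exactly $j$ checks, and each has weight at most $\xi_*N$. By Lemma~\ref{lem:kraw}(i), they contribute at least $(\ell/\ell_0)^je^{NG-o(N)}$ to the sum. The negative terms are exponentially smaller in total, and $G\ge g$.
\end{proof}

\begin{proposition}\label{prop:criterion}
The pair $(\omega,n)$ is tight if some $\xi\in[0,\xi_0]$ satisfies
\begin{equation}\label{eq:criterion}
n\bigl(\Phi(\xi)-\Phi(\xi_0)\bigr)>D(\xi\|\theta).
\end{equation}
\end{proposition}

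\begin{proof}
By~(\ref{eq:criterion}), there is $\varepsilon>0$ with $G-2\varepsilon\ge(1+\varepsilon)(\ln q)/n+\Phi(\xi_0)$. Select checks one at a time, each covering a coordinate not yet covered, until $[N]$ is covered. The $\ell$ checks obtained are linearly independent. Let $W$ be spanned by $\min\{\ell,\lfloor(1+\varepsilon)N/n\rfloor\}$ of them. Lemma~\ref{lem:kraw}(iii) gives $\nu(W)\le|W|e^{N\Phi(\xi_0)+o(N)}\le e^{N(G-\varepsilon)}$ for large $N$. Now Lemma~\ref{lem:head} yields~(\ref{eq:tight}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
We verify~(\ref{eq:criterion}) in each case.

(a) By Lemma~\ref{lem:Phi}(i), the second factor is positive, and the assumption reads $-n\Phi(\xi_0)\ge\ln q$. That factor is below $1$, so $n\ge3$. Since $G>0$, we may take $\xi=\xi_*$.

(b) We have $f(t)\le\theta(\rho-t)/(1-t)=\theta-\omega/(1-t)$, and hence $-\ln\tau(y)\ge1-\tau(y)\ge\omega/(\theta-y)$. Take $\xi=\theta-e(\theta-\xi_0)$, which is nonnegative because $\theta-\xi_0\le\sqrt\omega$. Integration gives $\Phi(\xi)-\Phi(\xi_0)\ge\omega$, while~(\ref{eq:D}) gives $D(\xi\|\theta)\le2qe^2\omega<15q\omega$.

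(c) With $z=(1-t)/(1+t)$ we have $-\ln t\ge2z$ and $1-2f(t)=\omega/z+(1-\omega)z$. Put $z_0=\sqrt{\omega/(1-\omega)}$. As $\xi$ goes from $0$ to $\xi_0$, the value of $z$ at $t=\tau(\xi)$ goes from $z_0^2$ to $z_0$. Since $\omega\le1/4$, we can choose $\xi$ so that $z=z_0/\sqrt3$. Then
\[
\Phi(\xi)-\Phi(\xi_0)\ge\int_{z_0/\sqrt3}^{z_0}\Bigl(\frac\omega z-(1-\omega)z\Bigr)dz=\omega\Bigl(\frac{\ln3}{2}-\frac13\Bigr)>0.215\,\omega .
\]
The number $y=1-2\xi$ satisfies $y^2=\frac{16}{3}\omega(1-\omega)\le1$. Using $(1-\omega)^2\le1-\frac74\omega$, we get
\[
D(\xi\|\tfrac12)=\sum_{i\ge1}\frac{y^{2i}}{2i(2i-1)}\le\frac{y^2}{2}+\frac{y^4}{5}\le\omega\Bigl(\frac83+3.1\,\omega-9.9\,\omega^2\Bigr)<3\omega .
\]
Finally, $14\cdot0.215>3$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

It remains to treat radii close to $\theta$.

\begin{proposition}\label{prop:low}
There are $\rho_1>0$ and $n_1$, depending only on $q$, such that $(\omega,n)$ is tight whenever $\rho\le\rho_1$ and $n\ge n_1$.
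\end{proposition}

Theorem~\ref{thm:main} follows from this. Indeed, Theorem~\ref{thm:explicit}(b) covers $\omega\le(\theta/e)^2$. By continuity and compactness, Theorem~\ref{thm:explicit}(a) covers the whole interval $[(\theta/e)^2,\theta(1-\rho_1)]$ once $n$ is large.

In the rest of this section, $\rho$ is small and $n$ is large, with thresholds that depend only on $q$. The positive constants $c_1,K,K'$ also depend only on $q$.

\subsection{Wide and narrow checks}

In an ordered list of words, a coordinate in the support of a word is \emph{new} if it lies in no earlier support.

\begin{lemma}\label{lem:tail}
Let $U\subseteq F^M$ be spanned by a list of $L\le2M/n$ words, each with at least six new coordinates. Then every $v_0\in F^M$ satisfies
\[
\nu(v_0+U)\le\exp\Bigl(-\frac{M\rho^2}{20}\ln\frac1\rho+o(M)\Bigr).
\]
\end{lemma}

\begin{proof}
Fix six new coordinates for each word. The entries of $v\in v_0+U$ at those of word $j$ depend only on the coefficients of words $j,\ldots,L$. Given the later coefficients, each of the six entries vanishes for exactly one value of coefficient $j$. Summing over the coefficients in the order $1,\ldots,L$ and using convexity, we get
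\[
\sum_{v\in v_0+U}\lambda^{|v|}\le\bigl(1+(q-1)\lambda^6\bigr)^L,\qquad0<\lambda\le1 .
\]
Take $\lambda^6=y=k/M$. Since $(q-1)L\le M$, the coset has at most $y^{-k/6}e^k$ words of weight $k$. Also $V_M(k)\ge y^{-k}$ and $D(\omega\|\theta)\le(q-1)\rho^2$. By Lemma~\ref{lem:kraw}(ii), when $y\le e^{-12}$ these words contribute to $\nu$ at most
\[
\exp\Bigl(M\Bigl(\frac{q\rho^2}{2}-\frac y4\ln\frac1y\Bigr)+o(M)\Bigr).
\]
Since $\xi_0\ge f(\rho/2)>\rho^2/5$, Lemma~\ref{lem:kraw}(i) shows that only $y>\rho^2/5$ matters. For small $\rho$, the last expression is then within the claimed bound.

When $q=2$, weights $k\ge(1-e^{-12})M$ are handled by adding the all-one word, because $\kappa_M(M-k)=\kappa_M(k)$ for even $w$. All remaining weights have $h(k/M)\ge h_*:=\min\{h(e^{-12}),\ln2\}$. They contribute at most $q^Le^{M(q\rho^2-h_*)/2+o(M)}\le e^{-Mh_*/4+o(M)}$, which is again within the bound.
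\end{proof}

Build a list of checks of $\C$ by appending checks with at least six new coordinates for as long as possible. Call these $L$ checks \emph{wide}, and let $X$ be the set of coordinates they leave uncovered. Then $nL\ge N-|X|$, and the support of every check meets $X$ in at most five coordinates. Take a minimal family of checks that covers $X$, and call its members \emph{narrow}. Their number is between $|X|/5$ and $|X|$. Each has a \emph{private} coordinate in $X$, covered by no other wide or narrow check. Together, the wide and narrow checks are linearly independent and cover $[N]$. We distinguish three cases.

\emph{Case 1: $|X|\le\rho^3N$.} Let $W$ be spanned by all these checks, or by $\lfloor2N/n\rfloor$ of them if there are more. Then $W$ is a union of at most $q^{\rho^3N}$ cosets of a space as in Lemma~\ref{lem:tail}. So $\nu(W)=o(1)$, and Lemma~\ref{lem:head} gives~(\ref{eq:tight}).

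\emph{Case 2: $|X|>\rho^3N$ and $nL\ge N+|X|$.} Applying Lemmas~\ref{lem:tail} and~\ref{lem:head} to $\lfloor(1+\rho^3)N/n\rfloor$ wide checks shows that $\gamma(\C)$ exceeds $g-o(1)$ by a positive constant. This gives~(\ref{eq:tight}).

\emph{Case 3: $|X|>\rho^3N$ and $nL<N+|X|$.} The rest of the section proves that here
\begin{equation}\label{eq:case3}
\gamma(\C)\ge g+c_1\rho^3\hat g-o(1),
\end{equation}
which again gives~(\ref{eq:tight}). The right-hand side is below $\rho^6$, so we may assume that $\gamma:=\gamma(\C)\le\rho^6$.

\subsection{Separating the two kinds of checks}

\begin{lemma}\label{lem:select}
In Case 3 and for large $N$, there are a partition $[N]=I\cup P$ with $|I|=M$ and $|P|=p$, a linear map $\sigma:F^I\to F^P$, and $L'\le M/n$ wide checks supported in $I$, with the following properties.
\begin{itemize}
\item[S1)] $c_1\rho^3N\le p\le M$ and $N-nL'\le Kp+n$.
\item[S2)] Every $v\in\C$ satisfies $(v)_P=\sigma((v)_I)$, and each entry of $\sigma$ depends on at most $n-1$ coordinates.
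\item[S3)] Each of the $L'$ checks has $16q$ of its new coordinates marked as \emph{reserved}, and $\sigma$ depends on no reserved coordinate.
\end{itemize}
\end{lemma}

\begin{proof}
Let wide check $j$ have $t_j$ new coordinates, so that $\sum_j(n-t_j)=nL-N+|X|<2|X|$. Keep only the checks with $t_j\ge(1-\frac1{2q})n$. Fewer than $4q|X|/n$ are discarded, so the number $L^*$ of kept checks satisfies $N-nL^*\le(4q+1)|X|$.

Replace each narrow check by a lightest word in its coset modulo the span of the kept checks. The result is a check with the same entries on $X$. By minimality, it vanishes on at least a fraction $1/q$ of the support of each kept check. It therefore covers some number $k_j\le\theta n\le t_j-\frac n{2q}$ of the new coordinates of kept check $j$, and $\sum_jk_j\le n$.

For each kept check independently, reserve a uniformly random set of $16q$ new coordinates. Put $y_j=k_j/(t_j-16q)$. For $n\ge64q^2$ we have $1-y_j\ge1/(4q)$ and $y_j\le2k_j/n$. A given narrow check thus avoids all reserved coordinates with probability at least
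\[
\prod_j(1-y_j)^{16q}\ge\exp\Bigl(-64q^2\sum_jy_j\Bigr)\ge e^{-128q^2}.
\]
Put $c_1=e^{-128q^2}/5$. For some choice of the reserved sets, $p=\lceil c_1|X|\rceil$ narrow checks avoid them. Let $P$ consist of one private coordinate of each of these checks. Solving each check for that coordinate defines $\sigma$. Finally, use $L'=\min\{L^*,\lfloor M/n\rfloor\}$ of the kept checks, with their reserved coordinates, and take $K=(4q+1)/c_1$.
\end{proof}

\subsection{A truncated MacWilliams identity}

Let $U\subseteq F^I$ be the span of the $L'$ checks. From now on, $w$ is the smallest even integer that is at least $\omega M$. Define
\[
\beta=\frac{e^2(K+1)\rho}{n},\qquad m=\lceil6q\beta^2p\rceil,\qquad\psi(u)=\sum_{j\le m}\beta^jK_j(u),
\]
where the Krawtchouk polynomials have length $p$. For $0\le u\le p$, put $b(u)=1-u/(\theta p)$ and $x(u)=2q|b(u)|/\rho$. Call $u$ \emph{central} if $x(u)\le2$.

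\begin{lemma}\label{lem:psi}
We have $\sum_u|\psi(u)|V_p(u)q^{-p}\le2$. If $u$ is not central, then
\[
\ln|\psi(u)|\le\frac{K'\rho^2p}{n}\Bigl(1+\frac{\ln x(u)}{n}\Bigr)+o(N).
\]
\end{lemma}

\begin{proof}
Regard $u$ as the weight of a uniform word in $F^p$. The untruncated sum equals $(1+(q-1)\beta)^{p-u}(1-\beta)^u$, which is nonnegative and has mean $1$. By orthogonality, the omitted part has mean square $\sum_{j>m}\beta^{2j}V_p(j)\le\sum_{j>m}(eq\beta^2p/j)^j\le1$. This proves the first claim.

For the second, apply Cauchy's estimate to the generating function on the circle of radius $\lambda=\beta/x(u)$. Since $\ln|1+z|\le\operatorname{Re}z+|z|^2/2$, we get $|K_j(u)|\le\lambda^{-j}\exp(p(q|b(u)|\lambda+q^2\lambda^2))$. Hence
\[
|\psi(u)|\le(m+1)\,x(u)^m\exp\bigl(p(\beta\rho+q^2\beta^2)\bigr).
\]
Substituting the values of $\beta$ and $m$ gives the claim.
\end{proof}

Define
\[
\pi(u)=\frac{q^{L'}}{V_M(w)}\,\bigl|\{y\in U^\perp:\ |y|=w,\ |\sigma(y)|=u\}\bigr| .
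\]
For $a\in F^P$, let $a\sigma\in F^I$ be the coefficient vector of $y\mapsto a\cdot\sigma(y)$, so that $|a\sigma|\le(n-1)|a|$. We have $K_j(|\sigma(y)|)=\sum_{|a|=j}\chi(a\sigma\cdot y)$. Expanding the indicator of $U^\perp$ in characters as well, we obtain
\begin{equation}\label{eq:Sigma}
\Sigma:=\sum_u\psi(u)\pi(u)=\sum_{|a|\le m}\beta^{|a|}\sum_{v\in U}\kappa_M(|v+a\sigma|).
\end{equation}

\begin{lemma}\label{lem:lower}
$\Sigma\ge\exp\bigl(Ng+p\hat g-o(N)\bigr)$.
\end{lemma}

\begin{proof}
The weights $\beta^{|a|}$ in~(\ref{eq:Sigma}) add up to $\psi(0)$, and $x(0)=2q/\rho$. By Lemmas~\ref{lem:tail} and~\ref{lem:psi}, the negative terms on the right-hand side add up to $o(1)$.

Put $j_1=\lfloor\xi_*L'\rfloor$ and $j_2=\lfloor(K+1)\hat gp\rfloor\le m$. Consider the terms in which $v$ combines exactly $j_1$ checks and $|a|=j_2$. In these terms $|v+a\sigma|\le\xi'M$, where
\[
\xi'=\frac{nL'}{M}\,\xi_*+\frac{(n-1)j_2}{M}\le(K+2)(q-1)\rho^n<\frac{(q-1)\rho^2}{2n}\le f\Bigl(\rho\Bigl(1-\frac1n\Bigr)\Bigr).
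\]
So $\tau(\xi')\ge\rho(1-1/n)$, and $\tau(\xi')^{n-1}\ge\rho^{n-1}/e$. Since $\Phi$ is concave, $\Phi(0)=0$, and $nL'\le M$, it follows that
\[
M\Phi(\xi')\ge nL'\Phi(\xi_*)+j_2\ln(\rho^{n-1}/e).
\]
By Lemma~\ref{lem:kraw}(i), the terms considered contribute at least
\[
V_{L'}(j_1)\,e^{nL'\Phi(\xi_*)-o(N)}\cdot V_p(j_2)\bigl(\beta\rho^{n-1}/e\bigr)^{j_2}\ge e^{nL'G+j_2-o(N)},
\]
where we used $V_p(j_2)\ge((q-1)p/j_2)^{j_2}$ and the choice of $\beta$. By (S1) and~(\ref{eq:g}), $nL'G+j_2\ge Ng+p\hat g-o(N)$.
\end{proof}

\subsection{The non-central weights}

Lemma~\ref{lem:density} bounds $\pi(u)$ for central $u$. For the other $u$, we add just enough noise to make the weight of $\sigma(y)$ central, and use the fact that noise contracts divergence. Let $\mu$ be the distribution on $F^I$ whose symbols are independent with bias $\rho$.

\begin{lemma}\label{lem:noise}
Let $u$ be non-central, and let $\Omega$ be a nonempty set of words $y\in F^I$ with $|y|=w$ and $|\sigma(y)|=u$. Then
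\[
\Lambda:=-\ln\mu(\Omega)\ge x(u)^{1/n}\,\frac{\rho^2p}{9q^2}-o(N).
\]
\end{lemma}

\begin{proof}
Let $Y$ have distribution $\mu$ conditioned on $\Omega$, and let $Y_0$ have distribution $\mu$. Thus $D(Y\|Y_0)=\Lambda$. Put $s=x(u)^{-1/(n-1)}$. This is bounded away from $0$ and $1$, uniformly in $u$ and $N$.

Call a coordinate of $I$ \emph{heavy} if more than $\sqrt N$ entries of $\sigma$ depend on it, and \emph{light} otherwise. There are at most $n\sqrt N$ heavy coordinates. Take noise words $Z\in F^I$ and $Z'\in F^P$ whose symbols are independent of each other and of $Y,Y_0$. The word $Z$ is zero on heavy coordinates and has bias $s$ on light ones. Entry $j$ of $Z'$ has bias $s^{n-1-k_j}$, where $k_j$ is the number of light coordinates on which entry $j$ of $\sigma$ depends. Every entry of $\sigma(Z)+Z'$ then has bias $s^{n-1}$.

We first bound the divergence after adding noise, by a standard Shearer-type argument. Adding $Z$ amounts to keeping the symbols in a random set $T$ and replacing the others by uniform symbols. Here $T$ contains all heavy coordinates and each light one with probability $s$. By the chain rule, $\Lambda=\sum_i\delta_i$, where $\delta_i$ is the conditional divergence of symbol $i$ given its predecessors, and $0\le\delta_i\le\ln((q-1)/\omega)$. As $\mu$ is a product distribution, convexity gives $D((Y)_T\|(Y_0)_T)\le\sum_{i\in T}\delta_i$. Averaging over $T$, we get
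\begin{equation}\label{eq:contract}
D\bigl((Y+Z,Z')\,\|\,(Y_0+Z,Z')\bigr)\le s\Lambda+o(N).
\end{equation}

Let $\mathcal E$ be the set of pairs $(y,z')$ such that the bias of $y$ is within $N^{-1/5}$ of $s\rho$, and the bias of $\sigma(y)+z'$ is within $N^{-1/5}$ of $s^{n-1}b(u)=\pm\rho/(2q)$. Each entry of $\sigma(Z)+Z'$ is independent of all but at most $n\sqrt N$ others. By Chebyshev's inequality, $(Y+Z,Z')\in\mathcal E$ with probability $1-o(1)$.

On the other hand, $Y_0+Z$ takes each value $y$ with probability at most $e^{o(N)}/V_M(|y|)$. The graph of $\sigma$ is a linear code of size $q^{N-p}$ that contains $\C$. Fix $z'$ and weights $w',u'$ allowed by $\mathcal E$. By Lemma~\ref{lem:density} and~(\ref{eq:BE}), at most $V_M(w')V_p(u')q^{-p}e^{N\gamma+o(N)}$ words $y$ have $|y|=w'$ and $|\sigma(y)+z'|=u'$. Using~(\ref{eq:D}) to bound $V_p(u')q^{-p}$, we obtain
\[
\Pr\{(Y_0+Z,Z')\in\mathcal E\}\le\exp\Bigl(N\gamma-\frac{\rho^2p}{8q^2}+o(N)\Bigr).
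\]
Data processing and~(\ref{eq:contract}) now give $s\Lambda\ge\rho^2p/(8q^2)-N\gamma-o(N)$. Finally, $N\gamma\le\rho^6N\le\rho^3p/c_1$ and $1/s\ge x(u)^{1/n}$.
\end{proof}

\begin{lemma}\label{lem:pi}
If $u$ is not central, then $\pi(u)\le\exp\bigl(-x(u)^{1/n}\rho^2p/(20q^2)+o(N)\bigr)$.
\end{lemma}

\begin{proof}
Let $\Omega_k$ consist of the words $y$ with $|y|=w$ and $|\sigma(y)|=u$ that have weight $k$ on the $16qL'$ reserved coordinates. Then
\[
\pi(u)\le e^{o(N)}\sum_kq^{L'}\mu(\Omega_k\cap U^\perp).
\]
Consider a nonempty $\Omega_k$ and put $\Lambda=-\ln\mu(\Omega_k)$. We claim that
\begin{equation}\label{eq:reserved}
q^{L'}\mu(\Omega_k\cap U^\perp)\le\exp\bigl(64q\rho^6N-\Lambda/2+o(N)\bigr).
\end{equation}
The lemma follows from this claim, Lemma~\ref{lem:noise}, and $\rho^6N\le\rho^3p/c_1$.

To prove~(\ref{eq:reserved}) we may assume $L'>0$. Let $b$ be the bias of the reserved part. Condition on $\Omega_k$ and on all unreserved symbols. By (S3), the reserved part is then uniform among the words of weight $k$. Its distribution is therefore at most $N+1$ times that of independent symbols of bias $b$. Expose such symbols check by check, in the order of the list. Each check is satisfied with conditional probability at most $(1+(q-1)b^{16q})/q$. So the left-hand side of~(\ref{eq:reserved}) is at most $(N+1)\exp(qb^6L'-\Lambda)$.

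If $|b|\le2\rho$, this gives~(\ref{eq:reserved}). Otherwise $b^6\le b^2\le4(b-\rho)^2$. The Chernoff bound for the reserved weight, with~(\ref{eq:D}), gives $\Lambda\ge8qL'(b-\rho)^2$. Hence $qb^6L'\le\Lambda/2$, and~(\ref{eq:reserved}) holds again.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
Only~(\ref{eq:case3}) remains to be shown. Since $1+(\ln x)/n\le x^{1/n}$, Lemmas~\ref{lem:psi} and~\ref{lem:pi} show that for $n>20q^2K'$, the non-central $u$ contribute $o(1)$ to $\Sigma$.

The linear code $\{(y,\sigma(y)):y\in U^\perp\}$ contains $\C$ and has size $q^{N-L'-p}$. For central $u$, Lemma~\ref{lem:density} and~(\ref{eq:BE}) therefore give $\pi(u)\le V_p(u)q^{-p}e^{N\gamma+o(N)}$. By Lemma~\ref{lem:psi},
\[
\Sigma\le2e^{N\gamma+o(N)}+o(1).
\]
Comparing this with Lemma~\ref{lem:lower} and using $p\ge c_1\rho^3N$ proves~(\ref{eq:case3}).
\end{proof}

\section{Arbitrary recovery functions}\label{sec:general}

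Without a linear ambient space we work with pairs of codewords, through a binomial moment of the distance distribution (cf.~\cite{AB}). Such a moment does not tell us at which distance the pairs accumulate. We therefore apply it to a small set of coordinates, and use the remaining coordinates to correct the radius.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The second inequality follows from Lemma~\ref{lem:achieve} and~(\ref{eq:g}). For the first, let $\C\subseteq F^N$ be any LRC with locality $n-1$. Put $\ell=\lfloor\rho N/(4qn)\rfloor$ and $M=n\ell$. It suffices to show that
\begin{equation}\label{eq:goal}
N\gamma(\C)\ge\ell\rho^n\ln q-o(N).
\end{equation}

As in~\cite{CM}, choose coordinates $i_1,\ldots,i_\ell$, each outside the repair groups of its predecessors, and a set $I$ of size $M$ that contains the $\ell$ groups. If a set $T\subseteq I$ contains $c(T)$ of these groups, then the corresponding entries $i_j$ can be recovered in order from the rest of $T$. So $\C$ has at most $q^{|T|-c(T)}$ distinct restrictions to $T$.

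Let $T$ be a uniformly random subset of $I$ of size $t=\lceil\rho M\rceil$. The mean of $c(T)$ is at least $\ell\rho^n-o(N)$. By the Cauchy--Schwarz and Jensen inequalities, two independent uniform codewords agree on $T$ with probability at least $q^{\ell\rho^n-t-o(N)}$. Two words that agree in $\alpha M\ge t$ coordinates of $I$ agree on $T$ with probability $\binom{\alpha M}{t}/\binom Mt=q^{-t}e^{Mk(\alpha)+o(N)}$, where
\[
k(\alpha)=d(\alpha)-(1-\rho)\,d\Bigl(\frac{\alpha-\rho}{1-\rho}\Bigr),\qquad d(\alpha)=D(\alpha\|1/q).
\]
Hence there are $y\in F^I$ and $\alpha\in[\rho,1]$ such that the subcode $\C'$ of words agreeing with $y$ in exactly $\alpha M$ coordinates of $I$ satisfies
\begin{equation}\label{eq:subcode}
|\C'|/|\C|\ge q^{\ell\rho^n}e^{-Mk(\alpha)-o(N)}.
\end{equation}
Note that $k\le d$, that $k$ and $d$ are tangent at $\alpha_0=1-\omega$, and that
\[
k'(\alpha)=\ln\frac{\alpha}{\alpha-\rho}>0,\qquad k''(\alpha)=-\frac{\rho}{\alpha(\alpha-\rho)}\le-\frac{\rho}{1-\rho}\le-\frac{\rho}{2\omega}.
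\]

If $\alpha\le1/q$, then $k(\alpha)\le d(1/q)=0$, which contradicts~(\ref{eq:subcode}) for large $N$. If $1/q<\alpha\le\alpha_0$, then Lemma~\ref{lem:density} gives $|\C'|/|\C|\le e^{N\gamma(\C)-Md(\alpha)+o(N)}$, and~(\ref{eq:goal}) follows from $k\le d$.

Suppose finally that $\alpha>\alpha_0$. Put $\varepsilon=M/(N-M)\le\rho/(2q)$ and $\alpha'=\alpha_0-\varepsilon(\alpha-\alpha_0)$. Since $\alpha_0-1/q=\theta\rho$, we have $\alpha'\in[1/q,\alpha_0]$. Extend $y$ by uniformly random symbols outside $I$. Each word of $\C'$ lies in the ball around the extended word with probability at least $e^{-(N-M)d(\alpha')-o(N)}$.

The function $\alpha\mapsto k(\alpha)+d(\alpha')/\varepsilon$ has derivative zero at $\alpha_0$. It is concave on $[\alpha_0,1]$, because $\varepsilon d''(\alpha')\le\varepsilon q/\omega\le\rho/(2\omega)$. Therefore $Mk(\alpha)+(N-M)d(\alpha')\le Nd(\alpha_0)$. By~(\ref{eq:subcode}), some ball contains at least a fraction $q^{\ell\rho^n}e^{-Nd(\alpha_0)-o(N)}$ of $\C$. As $d(\alpha_0)=\ln q-h(\omega)$, this is~(\ref{eq:goal}).
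\end{proof}

\appendix[Deferred proofs]

Write $\theta=\sin^2a$ and $\omega=\sin^2b$, with $0<b<a$ and $\pi/4\le a<\pi/2$. Then $q-1=\tan^2a$ and $\xi_0=\sin^2(a-b)$.

\begin{proof}[Proof of Lemma~\ref{lem:Phi}]
We have $\theta-\xi_0=\sin b\,\sin(2a-b)\in(0,\sqrt\omega\,]$. The equation $f(t)=\xi$ is equivalent to
\begin{equation}\label{eq:quadratic}
(q-1)(1-\xi)t^2-\bigl((q-1)\rho-(q-2)\xi\bigr)t+\xi=0 .
\end{equation}
The function $f$ vanishes at $0$ and $\rho$, is positive in between, and takes no value more than twice. So it is unimodal. Expanding $\sin b=\sin(a-(a-b))$ gives $(q-1)\rho-(q-2)\xi_0=2\sqrt{(q-1)\xi_0(1-\xi_0)}$. Thus, for $\xi=\xi_0$, equation~(\ref{eq:quadratic}) has the double root
\[
t_0=\sqrt{\frac{\xi_0}{(q-1)(1-\xi_0)}}=\frac{\tan(a-b)}{\tan a}\in(0,1).
\]
As $\xi_0>0$, this root lies in $(0,\rho)$, and $\xi_0$ is the maximum of $f$. Hence $\tau$ decreases from $\rho$ to $t_0$, so $\Phi$ is strictly decreasing and concave.

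The derivative of $\xi\ln t+D(\omega\|\theta(1-t))$ with respect to $t$ is $(\xi-f(t))/t$, which vanishes at $t=\tau(\xi)$. Consequently,
\begin{equation}\label{eq:Phi}
\Phi(\xi)=\xi\ln\tau(\xi)+D\bigl(\omega\|\theta(1-\tau(\xi))\bigr),
\end{equation}
since both sides vanish at $0$ and have the same derivative. We have $\theta(1-t_0)=\sin a\sin b/\cos(a-b)$, whose complement to $1$ is $\cos a\cos b/\cos(a-b)$. So at $\xi=\xi_0$ the divergence in~(\ref{eq:Phi}) equals $\frac12D(\omega\|\theta)+\frac12\ln(1-\xi_0)$. This gives part (i).

The function in part (ii) is concave, with derivative $\frac1n\ln\bigl((q-1)(1-\xi)\tau(\xi)^n/\xi\bigr)$. This derivative tends to $+\infty$ at $0$ and equals $\frac{n-2}{n}\ln t_0<0$ at $\xi_0$. At the maximum we therefore have $\xi_*/(1-\xi_*)=(q-1)t^n$, where $t=\tau(\xi_*)\le\rho$. By~(\ref{eq:Phi}),
\[
G=D\bigl(\omega\|\theta(1-t)\bigr)+\tfrac1n\ln\bigl(1+(q-1)t^n\bigr),
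\]
which is positive and at least $g$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kraw}]
All the exponents are continuous in $\omega$, and $w/N\to\omega$. We may thus compute with $w=\omega N$.

(i) With $\xi=k/N$, the three-term recurrence of the Krawtchouk polynomials reads
\[
(q-1)(1-\xi)\kappa_N(k+1)=\bigl((q-1)\rho-(q-2)\xi\bigr)\kappa_N(k)-\xi\,\kappa_N(k-1).
\]
We claim that $\kappa_N(k+1)\ge\tau(k/N)\kappa_N(k)>0$ for $k\le\xi_0N$. This holds for $k=0$, since $\kappa_N(0)=1$ and $\kappa_N(1)=\rho$. If it holds for $k-1$, then $\kappa_N(k-1)\le\kappa_N(k)/\tau(\xi)$ because $\tau$ decreases. The recurrence and~(\ref{eq:quadratic}) then give it for $k$. Hence $\ln\kappa_N(k)\ge\sum_{i<k}\ln\tau(i/N)\ge N\Phi(k/N)$, and (i) follows because $\Phi$ decreases.

(ii) This follows from the orthogonality relation $\sum_kV_N(k)\kappa_N(k)^2=q^N/V_N(w)$.

(iii) Put $\xi_1=\sin^2(a+b)$ if $\omega\le1/q$, that is, if $a+b\le\pi/2$, and put $\xi_1=1$ otherwise. The zeros of $K_w$ are the eigenvalues of a symmetric tridiagonal matrix. Its diagonal entries are $((q-1)(N-i)+i)/q$ for $0\le i<w$, and its off-diagonal entries are $\sqrt{(q-1)i(N-i+1)}/q$ for $0<i<w$. The sum of row $i$ is at most
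\[
\frac1q\Bigl(\sqrt{(q-1)(N-i)}+\sqrt i\Bigr)^2+O(\sqrt N)\le\xi_1N+O(\sqrt N).
\]
Since $w$ is even, $K_w$ is positive beyond its largest zero. Together with the proof of (i), this shows that $\kappa_N(k)<0$ forces $\xi_0\le k/N\le\xi_1+o(1)$. By (ii), Lemma~\ref{lem:Phi}(i), and the concavity of $h$, it remains to show that $h(\xi_1)\ge h(\xi_0)$.

The difference $h(\sin^2(a+b))-h(\sin^2(a-b))$ vanishes at $b=0$. For $a+b<\pi/2$, its derivative with respect to $b$ is
\[
4\int_0^b\Bigl(\frac{\sin2(a-b)}{\sin2(a-y)}-\frac{\sin2(a+b)}{\sin2(a+y)}\Bigr)dy
=4\int_0^b\frac{-\sin4a\,\sin2(b-y)}{\sin2(a-y)\,\sin2(a+y)}\,dy\ge0 .
\]
This settles $\omega\le1/q$. For larger $\omega$, the value $h(\xi_1)$ stays fixed while $h(\xi_0)$ decreases.
\end{proof}

\end{document}
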